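# A Short Proof that Arc Removal in Multiobjective Network Models Is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Bergman, Bodur, Cardonha, and Cire that it is NP-hard to detect an arc whose deletion preserves the Pareto frontier of a network model. We reduce directly from PARTITION, using a network in which no path dominates another. The argument needs no earlier result in multiobjective optimization and no case analysis. Variants of the construction show that the problem is $\Pi_2^p$-complete with two objectives, and strongly NP-hard when the number of objectives is part of the input.

## 1 Introduction

A *network model* encodes the objective vectors of a multiobjective discrete optimization problem (MODO) as the weights of paths in a layered graph. Smaller networks are usually cheaper to search, so one would like to discard every arc that the Pareto frontier does not need.

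Bergman et al. (2018) prove three theorems on shrinking such networks. Their Theorem 2, which we take as the main one, states that detecting a removable arc is NP-hard. Theorems 1 and 3 justify two local simplification rules. Our numbering and comparisons refer to the arXiv version of their paper.

The original proof of Theorem 2, the only one we know, has three steps. It first imports the NP-hardness of a biobjective threshold problem (Ehrgott 2005, Proposition 8.12). It then models that problem by a chain of parallel arcs, and embeds the chain in a second network with two more layers and a bypass carrying the threshold vector. Finally, it distinguishes cases according to whether this vector is dominated.

*Contributions.* Our first contribution is a proof of Theorem 2 without the intermediate problem, the second network, or the case distinction. The two objectives are negatives of each other, so every path-weight is on the frontier. Removability of one arc is then literally the PARTITION question. The proof also exhibits the MODO for which the network is valid, which the original leaves implicit.

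As a second contribution, we use the same idea to determine the exact complexity of the problem. For completeness, we also give short proofs of Theorems 1 and 3, which follow the original ideas. The proof of Theorem 2 depends on none of these additional results.

In §2 we fix notation. §3 treats node merging and arc removal, with the main proof in §3.2, and §4 concludes. The appendix, §A, contains the proofs of Theorems 1, 3, and 4.

The ingredients of our reduction are known. Chains of binary choices go back to work on bicriteria shortest paths by Hansen (1980) and Serafini (1987). Placing a bypass beside such a chain is the device of Bergman et al. (2018). It also appears, for a different question, in Bökler et al. (2017, Theorem 4.4).

Closest to our choice of weights is Proposition 3.2 of Bökler et al. (2017), where two opposite objectives encode PARTITION as a biobjective threshold problem. We apply these weights to arc removal directly, centered so that the bypass has weight zero. The use of unions and sums of weight sets in §A.1 is standard; see, e.g., Geilen et al. (2007).

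## 2 Network Models

Let $[n]:=\{1,\dots,n\}$ and $\mathbb B:=\{0,1\}$. Vectors are compared componentwise, and $y$ *dominates* $y'$ if $y\ge y'$ and $y\ne y'$. For a finite set $S\subseteq\mathbb R^K$, we write $\mathtt{ND}(S)$ for the set of its elements that no element of $S$ dominates. A MODO
$$\max\{f(x):x\in\mathcal X\} \tag{$\mathcal M$}$$
consists of a finite set $\mathcal X\subset\mathbb Z^n$ and a map $f:\mathcal X\to\mathbb R^K$.

A *network model* $\mathcal N=(\mathcal L,\mathcal A)$ is a directed multigraph whose nodes are split into layers $\mathcal L_1=\{\mathbf r\},\mathcal L_2,\dots,\mathcal L_{n+1}=\{\mathbf t\}$. Each arc $a$ leads from one layer to the next and has a weight $w(a)\in\mathbb R^K$. The weight $w(p)$ of a path $p$ is the sum of its arc-weights. Paths run from $\mathbf r$ to $\mathbf t$ unless other endpoints are given.

Let $W(u,v)$ be the set of weights of the $u$–$v$ paths. The *Pareto frontier* of $\mathcal N$ is
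$$\mathtt{PF}(\mathcal N):=\mathtt{ND}(W(\mathbf r,\mathbf t)),$$
and $\mathcal N$ is *valid* for $\mathcal M$ if $\mathtt{PF}(\mathcal N)=\mathtt{ND}(f(\mathcal X))$. In complexity statements, the network is listed explicitly and its weights are rationals written in binary.

## 3 Validity-preserving Operations

A *validity-preserving operation* (VPO) is a modification of $\mathcal N$ that leaves $\mathtt{PF}(\mathcal N)$ unchanged.

### 3.1 Node merging

The first rule is a weighted form of the reduction of decision diagrams due to Bryant (1986).

**Theorem 1** (Bergman et al. 2018). *Let $u_1\neq u_2$ be nodes of one layer. Suppose that some bijection between their outgoing arcs preserves heads and weights. Then redirecting the incoming arcs of $u_2$ to $u_1$, and deleting $u_2$ with its outgoing arcs, is a VPO.*

If the two nodes have outgoing arcs, the bijection already forces them to lie in one layer. The proof is in §A.1.

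### 3.2 Arc removal

Write $\mathcal N-a$ for the network with arc $a$ deleted, and call $a$ *removable* if $\mathtt{PF}(\mathcal N-a)=\mathtt{PF}(\mathcal N)$. The main proof uses one external fact, the NP-completeness of the following problem.

PARTITION (Karp 1972): Given positive integers $s_1,\dots,s_n$, is $s^\top x=0$ for some $x\in\{-1,1\}^n$?

**Theorem 2** (Bergman et al. 2018). *Given a network model $\mathcal N=(\mathcal L,\mathcal A)$ that is valid for a MODO $\mathcal M$, and a set $\tilde{\mathcal A}\subseteq\mathcal A$, it is NP-hard to decide whether $\tilde{\mathcal A}$ contains a removable arc. This holds even if $K=2$ and $|\tilde{\mathcal A}|=1$.*

*Proof.* Given an instance $s$ of PARTITION, join $\mathbf r$ to $\mathbf t$ by two routes of $n$ steps that share only their endpoints. Step $j$ of the first route consists of two parallel arcs, of weights $\pm(s_j,-s_j)$. The second route is a path of zero-weight arcs. Let $a$ be any of these, and set $\tilde{\mathcal A}:=\{a\}$.

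This network $\mathcal N$ is built in polynomial time. It is valid for
$$\max\left\{(s^\top x,\,-s^\top x)\;:\;x\in\{-1,1\}^n\cup\{\mathbf 0\}\right\},$$
because its path-weights are exactly the objective vectors. The coordinates of each such vector sum to zero, so none dominates another. Hence
$$\mathtt{PF}(\mathcal N-a)=\left\{(s^\top x,-s^\top x):x\in\{-1,1\}^n\right\},\qquad \mathtt{PF}(\mathcal N)=\mathtt{PF}(\mathcal N-a)\cup\{\mathbf 0\}.$$
The two sets coincide if and only if $s^\top x=0$ for some $x\in\{-1,1\}^n$. ∎

**Example 1.** Figure 1 shows the network for $s=(1,2,3)$. The signed sums are $0,\pm2,\pm4,\pm6$, so $a$ is removable. For $s=(1,2,4)$, every signed sum is odd, and deleting $a$ loses the point $(0,0)$. □

```
      ±(1,-1)       ±(2,-2)       ±(3,-3)
   +==========> o ==========> o ==========+
   |                                      v
   r                                      t
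   |                                      ^
   +----------> o ----------> o ----------+
     a: (0,0)        (0,0)         (0,0)
```

**Figure 1:** The network of Example 1. A double line stands for two parallel arcs.

The same network shows that it is hard to tell whether any arc at all can be deleted.

**Corollary 1.** *The problem of Theorem 2 is NP-hard when $K=2$ and $\tilde{\mathcal A}=\mathcal A$.*

*Proof.* Each arc of the first route lies on the path for $x=\mathbf 1$ or the path for $x=-\mathbf 1$. Since all $s_j$ are positive, neither of these paths shares its weight with another path. Thus only arcs of the second route can be removable, and the proof of Theorem 2 applies to each of them. ∎

For general networks we use the following elementary test.

**Proposition 1.** *An arc $a$ is removable if and only if, for every path $p$ through $a$, some path $q$ avoiding $a$ satisfies $w(q)\ge w(p)$.*

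*Proof.* Let $S\supseteq T$ be the sets of path-weights of $\mathcal N$ and $\mathcal N-a$. The condition says that every element of $S$ is bounded above by an element of $T$. As $S$ is finite, each of its elements is bounded above by an element of $\mathtt{ND}(S)$. So the condition holds if $\mathtt{ND}(S)=\mathtt{ND}(T)$.

Conversely, assume the condition. If $y\in\mathtt{ND}(S)$, its upper bound in $T$ must be $y$ itself, so $y\in\mathtt{ND}(T)$. If $y\in\mathtt{ND}(T)$ and $y\le y'\in S$, then $y\le y'\le z$ for some $z\in T$. This forces $y=y'=z$, so $y\in\mathtt{ND}(S)$. ∎

For nodes $u$ and $v$, with $u$ in an earlier layer, let $\mathcal N[u,v]$ be the union of all $u$–$v$ paths. We regard it as a network model with root $u$ and terminal $v$.

**Definition 1.** The pair $u,v$ is *isolating* if an arc outside $\mathcal N[u,v]$ can have its head in $\mathcal N[u,v]$ only at $u$, and its tail in $\mathcal N[u,v]$ only at $v$.

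**Theorem 3** (Bergman et al. 2018). *If $u,v$ is isolating, then every arc that is removable in $\mathcal N[u,v]$ is removable in $\mathcal N$.*

The proof is in §A.2.

### 3.3 Exact complexity of arc removal

For $K=1$, removability is decided by two longest-path computations in an acyclic graph. For $K\ge2$, allowing choices on the second route as well as the first gives a complete classification.

**Theorem 4.** *The problem of Theorem 2 belongs to $\Pi_2^p$. It is $\Pi_2^p$-complete for every fixed $K\ge2$, even if $|\tilde{\mathcal A}|=1$.*

The proof is in §A.3. In particular, the problem is not in NP unless the polynomial hierarchy collapses to NP.

The reductions for fixed $K$ use large numbers. When $K$ may grow, the graph of Theorem 2 encodes satisfiability directly.

**Proposition 2.** *If $K$ is part of the input, the problem of Theorem 2 is NP-hard even when all arc-weights lie in $\{-1,0,1\}^K$.*

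*Proof.* We reduce from 3-SAT with three distinct variables per clause, which is NP-complete (Garey and Johnson 1979). Take a formula with $K$ clauses in variables $x_1,\dots,x_{n-1}$. Represent true by $1$ and false by $-1$, so that each literal is $x_j$ or $-x_j$. Add a variable $x_n$, and define $C\in\{-1,0,1\}^{K\times n}$ by letting $(Cx)_k$ be $x_n$ plus the three literals of clause $k$.

A false clause gives $(Cx)_k\le-2$, whereas a true clause gives $(Cx)_k\ge0$ when $x_n=1$. So the formula is satisfiable if and only if $Cx\ge\mathbf 0$ for some $x\in\{-1,1\}^n$.

In the network of Theorem 2, replace $(s_j,-s_j)$ by column $j$ of $C$. The result is valid for $\max\{Cx:x\in\{-1,1\}^n\cup\{\mathbf 0\}\}$. By Proposition 1, $a$ is removable exactly when $Cx\ge\mathbf 0$ for some $x\in\{-1,1\}^n$. ∎

## 4 Conclusion

The hardness of arc removal needs neither dominated paths nor an auxiliary multiobjective problem. With two opposite objectives, an arc is removable precisely when every weight attained through it is also attained without it. For an arc on a single path this question captures PARTITION, and for an arc on many paths it is $\Pi_2^p$-complete.

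## A Proofs

### A.1 Proof of Theorem 1

Every path meets the layer $\mathcal L_j$ containing $u_1$ and $u_2$, so
$$W(\mathbf r,\mathbf t)=\bigcup_{u\in\mathcal L_j}\big(W(\mathbf r,u)+W(u,\mathbf t)\big),$$
where $+$ denotes the set of pairwise sums. The hypothesis gives $W(u_1,\mathbf t)=W(u_2,\mathbf t)=:S$. Merging replaces the terms for $u_1$ and $u_2$ by $\big(W(\mathbf r,u_1)\cup W(\mathbf r,u_2)\big)+S$, which is their union. No other term changes, so $W(\mathbf r,\mathbf t)$ is preserved. ∎

### A.2 Proof of Theorem 3

Let $a$ be removable in $\mathcal N[u,v]$, and let $p$ be a path of $\mathcal N$ through $a$. By Definition 1, following $p$ backward from $a$ keeps us in $\mathcal N[u,v]$ until we reach $u$. Likewise, following it forward brings us to $v$.

By Proposition 1 in $\mathcal N[u,v]$, the $u$–$v$ segment of $p$ can be replaced by one that avoids $a$ and has at least the same weight. The resulting path $q$ avoids $a$ and satisfies $w(q)\ge w(p)$. Proposition 1 in $\mathcal N$ now shows that $a$ is removable. ∎

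### A.3 Proof of Theorem 4

*Membership.* By Proposition 1, the answer is negative if and only if there is a list of paths $(p_a)_{a\in\tilde{\mathcal A}}$, with $p_a$ passing through $a$, such that $w(q)\not\ge w(p_a)$ for every $a\in\tilde{\mathcal A}$ and every path $q$ avoiding $a$. The list has polynomial size, and each pair $(a,q)$ can be checked in polynomial time. The complement of the problem is therefore in $\Sigma_2^p$.

*Hardness.* We use the following $\Pi_2^p$-complete problem (Berman et al. 2002; see also Chistikov et al. 2015, Proposition 13). Its two vectors are padded with zeros to a common length.

$\Pi_2$-SUBSET SUM: Given $b,c\in\mathbb Z^n$ and $\tau\in\mathbb Z$ in binary, is there, for every $x\in\mathbb B^n$, some $y\in\mathbb B^n$ with $b^\top x+c^\top y=\tau$?

Let $\varphi(z):=(z,-z,0,\dots,0)\in\mathbb R^K$. Join $\mathbf r$ to $\mathbf t$ by two routes of $n+1$ steps that share only their endpoints:

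1. On the first route, step $j\in[n]$ has parallel arcs of weights $\mathbf 0$ and $\varphi(c_j)$. The last step is one arc of weight $\mathbf 0$.
2. On the second route, step $j\in[n]$ has parallel arcs of weights $\mathbf 0$ and $\varphi(-b_j)$. The last step is one arc $a$ of weight $\varphi(\tau)$.

Set $\tilde{\mathcal A}:=\{a\}$. The network is built in polynomial time and is valid for
$$\max\left\{\varphi\big((1-z)\,c^\top x+z\,(\tau-b^\top x)\big):(x,z)\in\mathbb B^n\times\mathbb B\right\}.$$
Again the coordinates of every path-weight sum to zero, so
$$\mathtt{PF}(\mathcal N-a)=\{\varphi(c^\top y):y\in\mathbb B^n\},\qquad \mathtt{PF}(\mathcal N)=\mathtt{PF}(\mathcal N-a)\cup\{\varphi(\tau-b^\top x):x\in\mathbb B^n\}.$$
These sets coincide if and only if every $\tau-b^\top x$ equals some $c^\top y$. ∎
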